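# EdgeC3 Revisited: A Short Regret Proof for Edge-Cloud Collaborative Continuous Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—EdgeC3, proposed by Lin et al., selects aggregation periods by a bandit rule and offloading decisions by a virtual queue. Its main theorem bounds the regret over $T$ slots and $K$ rounds by $O(\sqrt{K\log K}+\varsigma T)$, with $\varsigma<1$ tunable. We prove this bound, with explicit constants, from one elementary bandit lemma and one comparison per slot. Any prescribed $\varsigma$ is attained when the penalty weight $V$ is of order $T/\varsigma$. We also show that the stronger reading $\varsigma=O(1/V)$ is false, and we recover it for a variant of the objective and algorithm.**

## I. Introduction

A network that trains a model on streaming data pays both for processing the data and for synchronizing its local models. EdgeC3 [1] manages these expenses on two timescales. An upper confidence bound (UCB) rule picks the length of each aggregation round, and a drift-plus-penalty rule picks the offloading in each slot. The main guarantee [1, Theorem 2] is regret $O(\sqrt{K\log K}+\varsigma T)$ against the offline optimum, with $\varsigma<1$ tunable.

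The difficulty is that the two rules interact. The bandit's choices move the queue, and the queue changes the bandit's feedback, so the arms have no fixed reward distributions. This paper makes the following **technical contributions**.

First, we prove the regret theorem without tracking this interaction. The whole proof is Section V-C, and its only external ingredient is the Azuma–Hoeffding inequality. We supply a hypothesis on the inputs, which [1] leaves unstated, and correct one misprint in the objective. Section VI shows that some such hypothesis and the correction are both needed.

Second, we determine how $\varsigma$ can be read. The printed theorem gives no formula for it and promises nothing about the budget. We obtain $\varsigma=O(T/V)$, whereas [1, Lemma 2] suggests $\varsigma=O(1/V)$. **We do not prove that stronger reading, because it is false** (Proposition 1). We do prove it, with a budget guarantee, for a variant (Theorem 3).

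Third, we note that the training error bound [1, Theorem 1] is false as printed, and we prove a corrected form. The regret analysis does not depend on it.

## II. Related Work

Earlier work falls into three groups.

**Analyses of EdgeC3 and its predecessors.** The only earlier argument we know for the regret theorem is the one outlined in [1], whose details are deferred to a technical report. We have not seen the proofs in that report or in the journal version [2], so our comparison is with the outline. The error bound descends from [3], [4], and we borrow their device of telescoping the reciprocal of the error.

**Bandits with one reliable arm.** The index rule is UCB1 [5]. Lemma 1 uses optimism for a single arm and examines the last play of every other arm. This idea is not ours: it appears in the regret-balancing proof of Abbasi-Yadkori, Pacchiano and Phan [6]. UCB has also been analyzed with arms that are learning algorithms [7] or strategic agents [8]. Our observation is that rounds of length one supply the reliable arm in EdgeC3.

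**Long-term constraints.** The queue estimates in Theorem 3 are standard [9]. Giving a bandit Lagrangian feedback follows [10], and bounding the offline optimum by weak duality follows [11]. The closest result to Theorem 3 is that of Shen et al. [12], who combine configuration selection with admission control by solving optimistic saddle-point problems.

## III. System Model

We use the model of [1] and write $[n]=\{1,\dots,n\}$.

### A. System architecture

There are $U$ nodes and slots $t=0,\dots,T-1$. Slot $t$ reveals an input $\xi_t$, consisting of data volumes, capacities and prices. A decision $x=(\mathbf s,\mathbf r)$ lists the fractions of data that are offloaded or discarded. The capacity constraints confine it to a compact set $X_t$ determined by $\xi_t$.

The amount $H_u(t)$ processed at node $u$ and the processing and offloading cost $C_{ca}(t)\ge0$ are linear in the decision. The synchronization cost $C_{co}(t)\ge0$ depends only on $\xi_t$.

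Round $k$ starts at slot $t_k$ and has length $\tau_k\in[\tau_{\max}]$. There are $K$ rounds, so $T/\tau_{\max}\le K\le T$. All are complete except possibly the last, which the horizon may cut short. The total expense is
$$\mathrm{Cost}=\sum_t C_{ca}(t)+\sum_k C_{co}(t_k).$$

### B. Collaborative training with dynamic datasets

Node $u$ has loss $F_{u,t}$ and weight $a_u(t)=H_u(t)/\sum_vH_v(t)$. As in [1], the global loss $F=\sum_u a_u(t)F_{u,t}$ is treated as one fixed function, with minimizer $\mathbf w^*$. The updates are
$$\mathbf w_u(t+1)=\mathbf w_u(t)-\eta\nabla F_{u,t}(\mathbf w_u(t)),$$
$$\mathbf w(t+1)=\mathbf w(t)-\eta\sum_u a_u(t)\nabla F_{u,t}(\mathbf w_u(t)).$$
Each $\mathbf w_u$ is reset to $\mathbf w$ when a round starts.

## IV. Problem Formulation and Analysis

Fix constants $\eta,\rho,\beta,\epsilon,\omega>0$ and $\gamma_u,\Lambda_u\ge0$. Put
$$A=\frac{\eta\rho}{2\epsilon^2U^2},\qquad \kappa=\omega\eta\Big(1-\frac{\beta\eta}2\Big),\qquad h(j)=(1+\eta\beta)^j-1,$$
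$$\delta_u(t)=\frac{\gamma_u}{\sqrt{H_u(t)}}+\Lambda_u,\qquad g_u(t)=A\,\delta_u(t)^2,$$
where $0/0=0$ and $\gamma/0=\infty$ for $\gamma>0$. The objective of a slot $t$ in round $k$ is
$$p(t)=G(t)+A\,h(t-t_k)^2,\qquad G(t)=\sum_u\max_{t_k\le t'\le t}g_u(t').\tag{1}$$

### A. Upper Bound on Convergence

This subsection explains where (1) comes from. It is not used in the later proofs.

**Assumption 1.** *Every $F_{u,t}$ is convex, $\rho$-Lipschitz and $\beta$-smooth, and $\eta\le1/\beta$.*

**Assumption 2.** *For all $u$ and $t$, $\|\nabla F_{u,t}(\mathbf w(t))-\nabla F(\mathbf w(t))\|\le\delta_u(t)$.*

Let $\theta_t=F(\mathbf w(t))-F(\mathbf w^*)$. Theorem 1 of [1] asserts that $\theta_t\le\sum_{t'<t}(p(t')-\kappa)$. With identical losses, $\gamma_u=\Lambda_u=0$ and $\tau_k=1$, the right side is $-t\kappa<0$, so the assertion fails. Under side conditions modeled on [3, Lemma 2], the same sum controls the reciprocal of the error.

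**Theorem 1** *(Corrected error bound). Under Assumptions 1 and 2, suppose that $\theta_{t'}\ge U\epsilon$ and $\omega\|\mathbf w(t')-\mathbf w^*\|^2\le1$ for all $t'\le t$. Then*
$$\frac1{\theta_0}-\frac1{\theta_t}\le\sum_{t'<t}\big(p(t')-\kappa\big).$$

*Proof.* For a slot $i<t$ in round $k$, let $d_i=\max_u\|\mathbf w_u(i)-\mathbf w(i)\|$ and $\mathbf z=\mathbf w(i)-\eta\nabla F(\mathbf w(i))$. Smoothness gives $\|\mathbf w(i+1)-\mathbf z\|\le\eta\beta d_i$.

A gradient step of size at most $2/\beta$ on a convex $\beta$-smooth function is 1-Lipschitz [13]. Hence $\|\mathbf w_u(i+1)-\mathbf z\|\le d_i+\eta\delta_u(i)$ before any reset, and
$$d_{i+1}\le(1+\eta\beta)d_i+\eta\max_u\delta_u(i).$$
Let $\hat\delta$ be the largest $\delta_u(i')$ over all nodes and $t_k\le i'\le i$. Since $d_{t_k}=0$, we get $\beta d_i\le\hat\delta\,h(i-t_k)\le p(i)/(2A)$, the last step by the arithmetic–geometric mean inequality.

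Smoothness also gives $F(\mathbf z)\le F(\mathbf w(i))-\eta(1-\beta\eta/2)\|\nabla F(\mathbf w(i))\|^2$, and convexity gives $\|\nabla F(\mathbf w(i))\|^2\ge\omega\theta_i^2$. As $F$ is $\rho$-Lipschitz and $\theta_i\ge U\epsilon$,
$$\theta_{i+1}-\theta_i\le-\kappa\theta_i^2+\rho\eta\beta d_i\le\theta_i^2\big(p(i)-\kappa\big).$$
Now use $1/\theta_i-1/\theta_{i+1}\le(\theta_{i+1}-\theta_i)/\theta_i^2$ and sum over $i$. ∎

### B. Problem Formulation

The offline problem is to minimize $\sum_tp(t)$ subject to $x_t\in X_t$ and $\mathrm{Cost}\le C$. As in [1], the optimizer sees all inputs and uses one round length $\tau^*$ throughout. We assume feasibility, call the optimal value $\mathrm{OPT}$, and set
$$\mathrm{Regret}=\mathbb E\Big[\sum_tp(t)-\mathrm{OPT}\Big].$$

The objective printed in [1] is (1) minus $t\kappa$. We read this as a misprint for $\kappa$, since only then do the objectives sum to the error bound. A constant shift affects neither the algorithm nor the regret, so we drop it.

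Define the *floor* of slot $t$ by
$$m(t)=\min_{x\in X_t}\sum_ug_u(t).$$

**Assumption 3.** *There are constants $Y,B,\sigma>0$ and $\bar m$ such that:*

*(i) $0\le C/T\le Y$, and $C_{ca}(t)+C_{co}(t)\le Y$ for every decision in $X_t$;*

*(ii) $m(t)\in[B-\sigma,B]$, and its conditional mean given the earlier slots is $\bar m$.*

This covers i.i.d. inputs with bounded costs and floors. The floor does not involve prices, so bounded prices may vary arbitrarily. We do not assume that $p$ is bounded.

### C. Analytical Challenges

The outline in [1] passes through a hybrid that combines $\tau^*$ with the online offloading decisions. It bounds one gap by UCB theory and the other by Lyapunov theory. This requires a comparison between round lengths whose losses depend on a shared queue.

We compare with the floor instead. No plan can go below it, and rounds of length one nearly attain it. The proof therefore needs no hybrid, no Lyapunov function and no information about $\tau^*$.

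## V. Two-timescale Online Algorithm

### A. Longer-timescale control: aggregation frequency

Each slot produces a feedback value $\ell(t)$. In EdgeC3, $\ell(t)=p(t)$. Let $n_k(\tau)$ count the rounds before round $k$ that used length $\tau$, and let $\bar\ell_k(\tau)$ be the mean feedback over their slots. The length $\tau_k$ minimizes
$$I_k(\tau)=\bar\ell_k(\tau)-\sigma\sqrt{2\log k/n_k(\tau)},\tag{2}$$
with $I_k(\tau)=-\infty$ if $n_k(\tau)=0$. The rule in [1] and [5] is the unit-range case $\sigma=1$.

### B. Finer-timescale control: data offloading

Fix $V>0$ and $Q(0)\ge0$. In round $k$, put
$$y(t)=C_{ca}(t)+\frac{C_{co}(t)}{\tau_k}-\frac CT,\qquad Q(t+1)=\max\{Q(t)+y(t),0\}.$$
The decision in slot $t$ solves
$$\min_{x\in X_t}\ Vp(t)+Q(t)y(t).\tag{3}$$
Ties in (2) and (3) are broken by fixed rules. By Assumption 3(i), $|y(t)|\le Y$, and changing the decision changes $y(t)$ by at most $Y$.

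### C. Theoretical analysis

We use the Azuma–Hoeffding inequality [14]. If $Z_1,\dots,Z_n$ are martingale differences, each conditionally confined to an interval of length $\sigma$, then $\Pr(\sum_iZ_i>z)\le e^{-2z^2/(n\sigma^2)}$ for $z\ge0$.

**Lemma 1.** *Let $\mu$ and $P\ge0$ be constants with $\ell(t)\le\mu+P$ in every slot. Suppose that for one fixed length $\tau^\circ$, every complete round of that length has mean feedback at most $\mu+Z$. Here $Z$ is determined by the end of the round and, given the history before the round, has mean zero and lies in an interval of length $\sigma$. Then rule (2) satisfies*
$$\mathbb E\sum_t\big(\ell(t)-\mu\big)\le R(P):=\sigma\tau_{\max}^{3/2}\,\mathbb E\sqrt{2K\log K}+\tau_{\max}(\tau_{\max}+1)P.$$

*Proof.* Call round $k$ *bad* if $I_k(\tau^\circ)>\mu$, and *good* otherwise. Let $Z_1,Z_2,\dots$ belong to the successive complete rounds of length $\tau^\circ$, padded with zeros. If round $k$ is bad, then $Z_1+\dots+Z_n>\sigma\sqrt{2n\log k}$ for some $1\le n<k$. For each $n$ this has probability at most $k^{-4}$. The expected number of bad rounds is thus at most $\sum_{k\ge2}k^{-3}<1$.

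For each length $\tau$, take the last good round $k$ that uses it, if there is one. Then $I_k(\tau)\le I_k(\tau^\circ)\le\mu$. So the $n=n_k(\tau)$ earlier rounds of length $\tau$ contribute at most $\tau\sigma\sqrt{2n\log K}$ to the sum. These numbers $n$ total at most $K$, so by Cauchy–Schwarz the contributions total at most $\sigma\tau_{\max}^{3/2}\sqrt{2K\log K}$.

Every remaining round is bad or is the last good round of its length. Each contributes at most $\tau_{\max}P$. ∎

**Theorem 2** *(Regret of EdgeC3). Under Assumption 3, choose any $\varsigma\in(0,1)$ and any $V\ge Y(Q(0)+TY)/\varsigma$. With $P=\tau_{\max}(B+1)+A\,h(\tau_{\max})^2$,*
$$\mathrm{Regret}\le R(P)+\varsigma T=O\big(\mathbb E\sqrt{K\log K}\big)+\varsigma T.$$
*The implied constant does not depend on $T$, $V$ or $\varsigma$.*

*Proof.* Let $G^-$ be $0$ in the first slot of a round and $G(t-1)$ otherwise. A decision attaining the floor would give $G(t)\le G^-+m(t)$, since a maximum of two nonnegative numbers is at most their sum. Compare it with the minimizer of (3). As $Q(t)\le Q(0)+TY$, the minimizer satisfies
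$$G(t)\le G^-+m(t)+Q(t)Y/V\le G^-+m(t)+\varsigma.$$
Hence $p(t)\le P$ in every slot, and $p(t)\le m(t)+\varsigma$ in every round of length one.

Lemma 1, with $\tau^\circ=1$, $\mu=\bar m+\varsigma\ge0$ and $Z=m(t)-\bar m$, gives
$$\mathbb E\sum_tp(t)\le T\bar m+\varsigma T+R(P).$$
Every plan has $p(t)\ge m(t)$, so $\mathbb E\,\mathrm{OPT}\ge T\bar m$. ∎

This proves the main theorem. The bound holds even against offline plans that vary the round length and ignore the budget. Taking $\varsigma=T^{-1/2}$ gives regret $O(\sqrt{T\log T})$.

### D. A variant with a budget guarantee

Theorem 2, like [1, Theorem 2], allows the algorithm to overspend. To control spending we make two changes.

1. We use the *memoryless* objective, with $G(t)=\sum_ug_u(t)$, both in the algorithm and in $\mathrm{OPT}$.
2. We give the bandit the feedback $\ell(t)=p(t)+Q(t)y(t)/V$.

**Theorem 3.** *Let the inputs be i.i.d. and satisfy Assumption 3(i). Suppose that, for constants $B',\nu>0$, every slot has a decision with $\sum_ug_u\le B'$ and $C_{ca}+C_{co}\le C/T-\nu$. Put $\bar\lambda=B'/\nu+Y$, and run the variant with $Q(0)=0$, $V\ge1$ and $\sigma=B'+A\,h(\tau_{\max})^2+\bar\lambda Y$. Then*
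$$\mathrm{Regret}\le O\big(\mathbb E\sqrt{K\log K}\big)+\frac{Y^2}{2V}\,T,\qquad \mathbb E\,\mathrm{Cost}\le C+\bar\lambda V+Y.$$

*Proof.* *Budget.* Comparing with the assumed decision in (3) gives $Q(t)y(t)\le VB'-Q(t)\nu$. The queue therefore cannot grow while it exceeds $VB'/\nu$, so $Q(t)\le\bar\lambda V$ and $\sum_ty(t)\le Q(T)\le\bar\lambda V$. A complete round has the same expected synchronization charge in $\sum_ty(t)$ as in $\mathrm{Cost}$. For an incomplete round the difference is at most $Y$.

*Online value.* For $\lambda\in[0,\bar\lambda]$, define
$$f_\tau(\xi,\lambda)=\min_x\Big[\sum_ug_u+\lambda\Big(C_{ca}+\frac{C_{co}}\tau-\frac CT\Big)\Big],\qquad q_\tau(\lambda)=\mathbb Ef_\tau(\xi,\lambda)+\frac A\tau\sum_{j=0}^{\tau-1}h(j)^2.$$
Let $\lambda_\tau$ maximize the Lipschitz function $q_\tau$ on $[0,\bar\lambda]$, and let $\tau^\circ$ attain $\mu=\min_\tau q_\tau(\lambda_\tau)$.

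By (3), $\ell(t)=f_{\tau_k}(\xi_t,Q(t)/V)+A\,h(t-t_k)^2$. Since $\xi_t$ is independent of the past, the mean feedback of a complete round of length $\tau^\circ$ has conditional expectation at most $\mu$. Both $\ell(t)$ and $\mu$ lie in $[-\bar\lambda Y,\sigma-\bar\lambda Y]$. So Lemma 1 applies with $P=\sigma$ and with $Z$ the conditionally centered mean feedback.

Summing $Q(t+1)^2\le Q(t)^2+2Q(t)y(t)+Y^2$ gives $\sum_tQ(t)y(t)\ge-TY^2/2$. Hence
$$\mathbb E\sum_tp(t)\le T\mu+R(\sigma)+TY^2/(2V).$$

*Offline value.* A feasible plan with round length $\tau$ has value at least $\sum_tp(t)+\lambda_\tau(\mathrm{Cost}-C)$. Minimize this expression slot by slot and call the result $S_\tau$. It is a sum of $T$ independent bounded variables, with mean $Tq_\tau(\lambda_\tau)+O(1)$. Therefore
$$\mathbb E\,\mathrm{OPT}\ge\mathbb E\min_\tau S_\tau\ge T\mu-O(1)-\sum_\tau\sqrt{\operatorname{Var}S_\tau}\ge T\mu-O(\sqrt T).$$
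Since $T\le\tau_{\max}K$, the regret bound follows. ∎

With $V=\sqrt T$, the regret is $O(\sqrt{T\log T})$ and the expected cost is at most $C+O(\sqrt T)$.

## VI. Validation on Explicit Instances

### A. Instance Setup

Take one device with $A\gamma^2=1$ and $\Lambda=0$. The cloud has $\gamma=\Lambda=0$ and can receive no data. A decision is then an amount $H\in(0,D]$, with $g=1/H$ and $C_{ca}=\phi H$ at unit price $\phi$.

Let $C_{co}=c$, $C=3cT/2$, $\tau_{\max}=2$ and $Q(0)=0$, with $T$ even. Write $a=A\,h(1)^2$, and call rounds of length one *short* and rounds of length two *long*. For $c>0$ we have $\tau_{\max}=TC_{co}/(C-TC_{co})$, the choice that [1] says makes $\varsigma$ vanish.

### B. Results

**Proposition 1.** *There are instances satisfying Assumption 3 and the input hypotheses of Theorem 3 with the following properties.*

*(a) The inputs are constant. With either objective, EdgeC3 has $\mathrm{Regret}\ge T/2-16V-O(\log T)$ whenever $V/\log T\to\infty$.*

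*(b) With objective (1), every online policy that picks $\tau_k$ before seeing $\xi_{t_k}$ has*
$$\mathrm{Regret}+\mathbb E[\mathrm{Cost}-C]\ge T/200-O(1).$$
*If its offloading follows (3), then $\mathrm{Regret}\ge T/200-16V-O(1)$ for every $V>0$.*

Thus $\varsigma=O(1/V)$ is false, and sublinear regret can require $V=\Omega(T)$. Neither change in Section V-D suffices alone. By (b), no such online policy can guarantee both sublinear regret and sublinear overspending for objective (1).

*Proof of (a).* Take $D=\phi=c=a=1$. Long rounds with $H=1$ meet the budget, so $\mathrm{OPT}\le3T/2$. We have $y=H-1/2$ in short rounds and $y=H-1\in[-1,0]$ in long ones.

Let $V\ge1$ and $f(t)=\max\{1,\sqrt{Q(t)/V}\}$. Solving (3) gives $G(t)=1/H=f(t)$, except in the second slot of a round under objective (1), where $G(t)=f(t-1)$.

A short round applies the map $Q\mapsto Q+\min\{1,\sqrt{V/Q}\}-1/2$, which is increasing and fixes $4V$. Hence $Q\le4V$ and $1\le f\le2$ throughout. Short rounds never lower $f$, and a long round lowers it by at most $1/V$.

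Let $\bar G_n\in[1,2]$ be the mean of $G$ over the first $n$ long rounds, and put $n_0=\lceil128\sigma^2\log T\rceil$. Suppose that long round number $n+1$ is played in full, with $n_0\le n\le V/8-1$. Its exploration bonus is at most $1/8$. Rule (2) then implies that some earlier short round had $f\ge\bar G_n+3/8$. Since that round, $f$ has fallen by at most $1/8$, so
$$\bar G_{n+1}\ge\bar G_n+\frac1{4(n+1)}.$$
These increments total at most one. For large $T$ we have $V/8>e^4(n_0+1)+1$, so there are at most $e^4(n_0+1)=O(\log T)$ complete long rounds.

Finally, $1/H+4H\ge4$ gives $p+4y\ge2$ in short rounds and $p+4y\ge0$ in long ones. Since $\sum_ty(t)\le Q(T)\le4V$, we obtain $\sum_tp(t)\ge2T-16V-O(\log T)$. ∎

*Proof of (b).* Take $D=2$, $c=0.565$ and $a=1/4$, so that $C=0.8475\,T$. Let the prices $\phi(t)$ be independent and uniform on $\{0,1\}$.

We first bound the online objective plus cost of a round, in expectation given the past. For a short round it is at least $c+\frac12\cdot\frac12+\frac12\cdot2=1.815$.

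In a complete long round, let $H_0$ and $\phi_0$ be the first amount and price. Apart from $a$, the second slot contributes at least $1/H_0$ if its price is $0$, and at least $2$ otherwise. The round therefore contributes at least
$$c+a+1+\mathbb E\Big[\frac3{2H_0}+\phi_0H_0\Big]\ge c+a+1+\frac38+\frac{\sqrt6}2>3.414.$$
Hence $\mathbb E[\sum_tp(t)+\mathrm{Cost}]\ge1.707\,(T-1)$.

Offline, use long rounds with the following amounts.

| Prices | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| Amounts | $(2,2)$ | $(2,1)$ | $(3/2,3/2)$ | $(1,1)$ |
| Sum of $G$ | $1$ | $3/2$ | $4/3$ | $2$ |
| Sum of $C_{ca}$ | $0$ | $1$ | $3/2$ | $2$ |

A round has mean objective $35/24+a=41/24$ and mean cost $9/8+c=1.69<3c$. By Chebyshev's inequality, this plan exceeds the budget with probability $O(1/T)$. In that event use long rounds with $H=1/2$, which are feasible and have bounded objective. So $\mathbb E\,\mathrm{OPT}\le0.8542\,T+O(1)$. The first claim follows from $1.707-0.8475-0.8542>1/200$.

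When $\phi=1$ and $Q>0$, the objective of (3) is strictly increasing for $H>\sqrt{V/Q}$. So $Q\ge16V$ forces $\phi H\le1/4$ and $y<0$. As $y<2$ always, $Q\le16V+2$. Thus $\mathrm{Cost}-C\le\sum_ty(t)+c\le16V+3$, which gives the second claim. ∎

**The two conventions of Section IV-B.** Set all costs to zero and $a=1$. In both examples below, the regret is $T/2-O(\log T)$ for every $V$.

*1) Nonstationary inputs.* Supply $D=1$ in short rounds and $D=4$ in long ones. The algorithm is deterministic, so this sequence can be fixed in advance. The mean feedbacks are $1$ and $3/4$, so only $O(\log T)$ rounds are short. On the same inputs, $\tau^*=1$ saves one unit per complete long round.

*2) Keeping the term $-t\kappa$ in the feedback.* Take $D=\sigma=1$ and $\kappa=2$, and try length one first. After $n\ge1$ long rounds, $I_k(2)\le1/2-2n<1-\sqrt{2\log(n+2)}=I_k(1)$. Every later round is long, although $\tau^*=1$.

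## VII. Concluding Remarks and Future Work

The regret theorem of EdgeC3 follows from two facts: rounds of length one nearly attain a lower bound valid for every plan, and UCB needs only one reliable arm. The theorem can require $V$ to grow linearly with $T$, and it does not enforce the budget. For the memoryless objective, adding the queue's price to the feedback removes both limitations, up to a sublinear excess in expected cost. A natural next question is whether an equally short argument handles objective (1) against the best budget-feasible online policy.
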